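\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\w}{\widehat}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the oracle inequality for drift estimation\\
in diffusions with Hawkes jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dion and Lemler proved an oracle inequality for a penalized least squares
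estimator of the drift of a diffusion whose jumps are driven by a multivariate
Hawkes process. We give a short proof of their theorem. One Gaussian integral
of an exponential martingale replaces the chaining argument, and the comparison
of the empirical and stationary norms is reduced to Chernoff's bound on a single
net. The proof also shows that every penalty constant larger than $1$ is
admissible.
\end{abstract}

\noindent\textit{Keywords:} Oracle inequality. Model selection. Jump diffusion.
Hawkes process. Method of mixtures.

\medskip
\noindent\textbf{AMS Classification}: 62G05, 62M05, 60J60, 60G55

\section{Introduction}

This paper concerns the estimation of the function $b$ in the equation
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t-})\sum_{j=1}^M dN^{(j)}_t ,
\end{equation}
where $N$ is a Hawkes process with $M$ components and $W$ is an independent
Brownian motion. \citet{DL} subtract the jumps from the increments of $X$, fit
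the result by least squares on nested linear spaces, and choose the space by
penalization. Their main result, Theorem~3.5, says that the selected estimator
does as well as the best space of the collection, up to a constant factor and a
small remainder. We prove this theorem again by more elementary means.

\subsection{Motivation}

Equation \eqref{eq:model} was introduced to describe the membrane potential of
a neuron that receives spikes from $M$ others. Once the jumps are removed, the
statistical problem is a regression with dependent design and martingale noise.
For Gaussian regression with a fixed design, model selection among nested spaces
needs little more than the Laplace transform of a chi-square variable. Our aim
is to show that the same computation suffices here, although the design depends
on the noise.

\subsection{State of the art}

The estimator goes back to \citet{CGCR} for diffusions without jumps, and
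\citet{Sch} treats L\'evy jumps. The ergodic theory of \eqref{eq:model} is due
to \citet{DLL}, and \citet{ADGL} estimate its other coefficients.

The proof of \citet{DL} follows that of \citet{CGCR} and has three parts. First,
second and fourth moments of the increments of $X$ are bounded through moment
formulas for $N$ and Gronwall's lemma. Second, the empirical and stationary
norms are compared using Berbee's coupling and the entrywise Gram matrix
estimates of \citet{BCVa}. Third, the supremum of the noise over a ball is
controlled by the chaining argument of \citet[Proposition~6.1]{BCVb}. The second
part can also be done with the matrix inequalities of \citet{Tropp}, as in
\citet{CC} and \citet{CGC}. For general penalized likelihoods with dependent
data, \citet{ALR} rely on a concentration inequality for suprema of martingales.

The tools used below are known. Integrating an exponential martingale against a
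Gaussian law is the method of mixtures \citep{PKL,APS}, and our computation is
that of \citet{HKZ} for subgaussian vectors, restricted to an event. Treating
the Gram matrix and the martingale separately is usual in linear system
identification \citep{SMTJR}. The net argument is standard \citep{Ver}. The
comparison of a mixing sample with an independent one in total variation is
found in \citet{Yu}, and \citet{TR} apply it to sample covariance matrices. The
deterministic step is the usual one in model selection \citep{BM}.

\subsection{Main contribution}

Our contribution is the way these tools are combined. A pathwise inequality
reduces the theorem to a bound on the projections of the noise. The projection
on a space of dimension $d$ is controlled by a sum of $d$ squares. On the event
where the two norms are close, the Laplace transform of this sum is at most that
of a $\chi^2_d$ variable. Summing a geometric series then handles all the models
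at once. No chaining, coupling construction or concentration inequality for
suprema or matrices is needed, and only the second moment of the increments of
$X$ is used.

As in \citet{DL}, the ergodic properties of the process are taken from the
literature (Theorem~\ref{th:ergo}). Apart from these we use only the three
textbook inequalities listed in the Appendix. The resulting statement is
slightly stronger than the original: the unspecified lower bound on the penalty
constant $\rho$ becomes $\rho>1$, and the leading constant is explicit.

\subsection{Plan of the paper}

Section~\ref{sec:frame} sets out the model. Section~\ref{sec:est} defines the
estimator and states the results, on which Section~\ref{sec:disc} comments. All
proofs are in Section~\ref{sec:proofs}.

\section{Framework and assumptions}\label{sec:frame}

\subsection{The Hawkes process}

The counting processes $N^{(1)},\dots,N^{(M)}$ have no common jumps. The
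compensator of $N^{(j)}$ is $\int_0^t\lambda^{(j)}_s\,ds$, where
\[
d\lambda^{(j)}_t=-\alpha(\lambda^{(j)}_t-\xi_j)\,dt+\sum_{i=1}^M c_{i,j}\,dN^{(i)}_t
\]
and $\alpha$, $\xi_j$, $c_{i,j}$ are positive constants. We put
$\bar N=\sum_jN^{(j)}$ and $\bar\lambda=\sum_j\lambda^{(j)}$. Martingales refer
to the filtration generated by $(X_0,\lambda_0)$, $N$ and $W$, for which $W$ is
a Brownian motion. The process $V=(X,\lambda)$ is Markov, with semigroup
$(P_s)$.

\subsection{General model assumptions}

\begin{ass}\label{ass:model}
Coefficients and kernels.
\begin{enumerate}
\item The functions $a,b,\sigma$ are Lipschitz. Both $b$ and $\sigma$ are
$\mathcal C^2$, with second derivatives of at most polynomial growth.
\item The function $a$ is bounded, and $0<\sigma_0\le\sigma\le\sigma_1$.
\item For some $d_0,r>0$, we have $xb(x)\le-d_0x^2$ whenever $|x|>r$.
\item The matrix $(c_{i,j}/\alpha)$ is invertible and has spectral radius less
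than $1$.
\end{enumerate}
\end{ass}

\subsection{First results on the model}

We write $\|\mu\|_{TV}=\sup_{|g|\le1}\mu(g)$.

\begin{theo}[\citealp{DLL,ADGL}]\label{th:ergo}
Under Assumption~\ref{ass:model}, $V$ has a unique invariant probability $\pi$,
and the following hold.
\begin{enumerate}
\item[(P1)] There are $K,\theta>0$ such that
$\beta(s):=\int\|P_s(v,\cdot)-\pi\|_{TV}\,\pi(dv)\le Ke^{-\theta s}$ for all
$s\ge0$.
\item[(P2)] The first marginal $\pi^X$ of $\pi$ has a density that is bounded
away from $0$ on every compact set.
\item[(P3)] The law $\pi$ has finite moments of order $4$.
\end{enumerate}
\end{theo}

See Theorems 3.6 and 3.10 and Proposition 3.7 of \citet{DLL}, and Section~2.3 of
\citet{ADGL}, where Proposition~2.1 gives the moments.

\begin{rem}
\citet{DL} print the conditions $a<a_1$ and $d_0\ge0$. Their proofs use a bound
on $|a|$, and the ergodic theorem they quote needs $d_0>0$, since Brownian motion
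satisfies the printed conditions. We have stated Assumption~\ref{ass:model}
accordingly. Our proof uses only (P1)--(P3), the Lipschitz property of $a$ and
$b$, and the bound $|\sigma|\le\sigma_1$, so it applies whenever these hold.
\end{rem}

\begin{ass}\label{ass:stat}
The law of $V_0$ is $\pi$.
\end{ass}

\begin{prop}\label{prop:incr}
Under Assumptions \ref{ass:model} and \ref{ass:stat}, there is a constant $C$
such that $\E[(X_s-X_0)^2]\le Cs$ for all $s\ge0$.
\end{prop}

\section{Estimation procedure of the drift function}\label{sec:est}

Let $\Delta=\Delta_n$ be the sampling step and $T=n\Delta$. The target is
$b_A=b\one_A$, where $A$ is a compact interval. By (P2), the density of $\pi^X$
is at least some $\pi_0>0$ on $A$. The norms of $\mathbb L^2(A,dx)$ and
$\mathbb L^2(A,\pi^X)$ are written $\|\cdot\|$ and $\|\cdot\|_{\pi^X}$.

\subsection{Non-adaptive estimator and space of approximation}

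For $1\le k\le n$, the responses are
\begin{align}
U_{k\Delta}&=\frac1\Delta\Big(X_{(k+1)\Delta}-X_{k\Delta}
-\int_{(k\Delta,(k+1)\Delta]}a(X_{s-})\,d\bar N_s\Big)\notag\\
&=b(X_{k\Delta})+I_{k\Delta}+Z_{k\Delta},\label{eq:reg}
\end{align}
with
\[
I_{k\Delta}=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}\big(b(X_s)-b(X_{k\Delta})\big)\,ds,
\qquad
Z_{k\Delta}=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}\sigma(X_s)\,dW_s .
\]
We view $U$, $I$ and $Z$ as vectors of $\R^n$, equipped with the inner product
$\langle x,y\rangle_n=n^{-1}\sum_kx_ky_k$ and its norm $\|\cdot\|_n$. In these
expressions a function $t$ stands for the vector
$(t(X_{k\Delta}))_{1\le k\le n}$.

Let $(\cS_m)_{m\in\cM_n}$ be linear spaces of functions vanishing outside $A$,
with dimensions $D_m\ge1$. The estimator $\w b_m$ is any minimizer over $\cS_m$
of
\[
\gamma_n(t)=\|U-t\|_n^2 .
\]
As a vector it equals $\Pi_mU$, where $\Pi_m$ is the orthogonal projection onto
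the image of $\cS_m$ in $\R^n$.

\begin{ass}\label{ass:spaces}
Spaces and sampling.
\begin{enumerate}
\item The spaces are nested. The largest one, $\cS_n$, has dimension $D_n$.
\item There is a constant $\phi_1$ such that
$\|t\|_\infty^2\le\phi_1D_m\|t\|^2$ for all $m$ and all $t\in\cS_m$.
\item As $n\to\infty$, we have $\Delta\to0$, $T/\ln^2n\to\infty$ and
$D_n=O(\sqrt T/\ln n)$.
\end{enumerate}
\end{ass}

\subsection{Risk bound}

The stochastic part of the error of $\w b_m$ is $\Pi_mZ$. The next result
controls it for all models simultaneously. Fix $\kappa>1$ and set
\[
R_n=\max_{m\in\cM_n}\Big(\|\Pi_mZ\|_n^2-\kappa^3\sigma_1^2\frac{D_m}T\Big)_+ .
\]

\begin{prop}\label{prop:noise}
Under Assumptions \ref{ass:model}, \ref{ass:stat} and \ref{ass:spaces}, there is
a constant $C$ such that $\E[R_n]\le C/T$ for all $n$. For $n$ large enough, $C$
can be taken to depend only on $\kappa$, $\sigma_1$ and $K$.
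\end{prop}

\subsection{Adaptation procedure}

Let $\w m$ be the index of the smallest space that minimizes
$\gamma_n(\w b_m)+\pen(m)$ over $\cM_n$, where
\[
\pen(m)=\rho\,\sigma_1^2\frac{D_m}{n\Delta}.
\]

\begin{theo}\label{th:main}
Suppose that Assumptions \ref{ass:model}, \ref{ass:stat} and \ref{ass:spaces}
hold. Let $\kappa>1$ and $\rho\ge\kappa^5$. Then
\[
\E\big[\|\w b_{\w m}-b_A\|_n^2\big]\le
C_\kappa\inf_{m\in\cM_n}\Big\{\inf_{t\in\cS_m}\|b_A-t\|_{\pi^X}^2+\pen(m)\Big\}
+C'\Big(\frac1{n\Delta}+\Delta\Big),
\]
where $C_\kappa=4+4\kappa/(\kappa-1)^2$ and $C'$ depends on neither $n$ nor
$\rho$. For $n$ large enough, $C'$ can be taken to depend only on $\kappa$ and
the parameters of the model.
\end{theo}

Taking $\kappa=2$ gives Theorem~3.5 of \citet{DL}, with leading constant $12$
for every $\rho\ge32$. Taking $\kappa=\rho^{1/5}$ covers every $\rho>1$,
including the value $3$ that they calibrated by simulation. For a collection
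with a single space, the theorem gives a non-adaptive bound of the form of their
Proposition~3.3.

\section{Discussion}\label{sec:disc}

The condition $\rho>1$ is the one known for Gaussian model selection \citep{BM}.
We do not claim that it is necessary in the present model.

The jumps enter the proof only through Theorem~\ref{th:ergo} and
Proposition~\ref{prop:incr}. The bound on $D_n$ is used only in
Lemma~\ref{lem:omega}, whose proof works as soon as
$D_n(D_n+\ln n)\ln n=o(T)$. In particular, the implied constant in
Assumption~\ref{ass:spaces}.3 need not be small.

Like the original theorem, Theorem~\ref{th:main} concerns the empirical risk,
assumes that $a$ and $\sigma_1$ are known, and uses the exact jump term in
\eqref{eq:reg}. It does not cover the approximation of that term from the values
of $X$ on the sampling grid.

\section{Proofs}\label{sec:proofs}

Throughout, $\eps=1-1/\kappa\in(0,1)$. The letters $c$ and $C$ denote positive
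constants that do not depend on $n$ and may change between occurrences.

\subsection{Proof of Proposition \ref{prop:incr}}

Compensating the jumps in \eqref{eq:model} gives
\[
X_s-X_0=\int_0^s\big(b(X_u)+a(X_u)\bar\lambda_u\big)\,du+\int_0^s\sigma(X_u)\,dW_u
+\int_0^sa(X_{u-})\,(d\bar N_u-\bar\lambda_u\,du).
\]
By stationarity, the Cauchy--Schwarz inequality and the isometry for the two
martingales,
\[
\E[(X_s-X_0)^2]\le3s^2\,\E\big[(b(X_0)+a(X_0)\bar\lambda_0)^2\big]
+3s\sigma_1^2+3s\,\E\big[a^2(X_0)\bar\lambda_0\big].
\]
The expectations are finite by (P3), since $a$ and $b$ grow at most linearly.
This settles the case $s\le1$. For $s>1$, the left side is at most
$4\E[X_0^2]$. \qed

\subsection{Proof of Proposition \ref{prop:noise}}

Consider the event
\[
\Omega_n=\big\{\kappa^{-1}\|t\|_{\pi^X}^2\le\|t\|_n^2\le\kappa\|t\|_{\pi^X}^2
\ \text{ for all }t\in\cS_n\big\}.
\]
The following lemma is proved in Section~\ref{sec:omega}.

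\begin{lemma}\label{lem:omega}
For all $n$ large enough, $\P(\Omega_n^c)\le(K+1)/n^2$.
\end{lemma}

\paragraph{Bound on $\Omega_n$.}
Since the spaces are nested, $\cS_n$ has a basis $(\psi_j)$, orthonormal for
$\|\cdot\|_{\pi^X}$, whose first $D_m$ elements span $\cS_m$ for every $m$. For
$d\le D_n$, put
\[
\eta_j=\frac{\sqrt T}{\sigma_1\sqrt\kappa}\,\langle\psi_j,Z\rangle_n,
\qquad Q_d=\eta_1^2+\dots+\eta_d^2 .
\]
On $\Omega_n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:proj}
\|\Pi_mZ\|_n^2=\sup_{t\in\cS_m,\ \|t\|_n\le1}\langle t,Z\rangle_n^2
\le\kappa\sum_{j\le D_m}\langle\psi_j,Z\rangle_n^2
=\frac{\kappa^2\sigma_1^2}T\,Q_{D_m}.
\end{equation}

Fix $u\in\R^d$ and let $t=(\sigma_1\sqrt{\kappa T})^{-1}\sum_{j\le d}u_j\psi_j$.
Then
\[
\sum_{j\le d}u_j\eta_j=T\langle t,Z\rangle_n
=\sum_{k=1}^n\int_{k\Delta}^{(k+1)\Delta}t(X_{k\Delta})\,\sigma(X_s)\,dW_s
\]
is a Brownian integral with a bounded predictable integrand. Its quadratic
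variation is at most $\sigma_1^2T\|t\|_n^2$, which is at most $|u|^2$ on
$\Omega_n$. Hence, by (A1),
\[
\E\Big[\one_{\Omega_n}\exp\Big(\sum_{j\le d}u_j\eta_j\Big)\Big]\le e^{|u|^2/2}.
\]
Integrate both sides in $u$ against the Gaussian law
$\mathcal N(0,\eps\,\mathrm{Id})$. By Tonelli's theorem,
\begin{equation}\label{eq:chi}
\E\big[\one_{\Omega_n}e^{\eps Q_d/2}\big]\le(1-\eps)^{-d/2}=\kappa^{d/2}.
\end{equation}
We now use \eqref{eq:proj}, then $x_+\le(2/\eps)e^{\eps x/2}$, and finally
\eqref{eq:chi} together with $\eps\kappa=\kappa-1$:
\[
\E[R_n\one_{\Omega_n}]
\le\frac{\kappa^2\sigma_1^2}T\sum_{d=1}^{D_n}\E\big[\one_{\Omega_n}(Q_d-\kappa d)_+\big]
\le\frac{2\kappa^2\sigma_1^2}{\eps T}\sum_{d\ge1}\big(\kappa e^{1-\kappa}\big)^{d/2}.
\]
The series converges because $\kappa<e^{\kappa-1}$.

\paragraph{Bound on $\Omega_n^c$.}
We always have $R_n\le\|Z\|_n^2$. By Jensen's inequality and (A2),
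\[
\E[\|Z\|_n^4]\le\frac1n\sum_{k=1}^n\E[Z_{k\Delta}^4]\le\frac{C\sigma_1^4}{\Delta^2}.
\]
The Cauchy--Schwarz inequality then yields
\[
\E[R_n\one_{\Omega_n^c}]\le\frac{C\sigma_1^2}T\;n\,\P(\Omega_n^c)^{1/2}.
\]
By Lemma~\ref{lem:omega}, the sequence $n\,\P(\Omega_n^c)^{1/2}$ is bounded, and
it is eventually at most $\sqrt{K+1}$. \qed

\subsection{Proof of Theorem \ref{th:main}}

Write $\w b=\w b_{\w m}$ and $f=b_A+I\in\R^n$. The elements of $\cS_n$ vanish
outside $A$, so by \eqref{eq:reg} the difference between $\gamma_n(t)$ and
$\|t-f\|_n^2-2\langle t,Z\rangle_n$ does not depend on $t\in\cS_n$. Fix $m$ and
$t\in\cS_m$. The inequality $\gamma_n(\w b)+\pen(\w m)\le\gamma_n(t)+\pen(m)$
therefore reads
\begin{equation}\label{eq:basic}
\|\w b-f\|_n^2\le\|t-f\|_n^2+2\langle\w b-t,Z\rangle_n+\pen(m)-\pen(\w m).
\end{equation}
Let $\cS_{m'}$ be the larger of $\cS_m$ and $\cS_{\w m}$. It contains $\w b-t$,
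so
\[
2\langle\w b-t,Z\rangle_n=2\langle\w b-t,\Pi_{m'}Z\rangle_n
\le\kappa^{-2}\|\w b-t\|_n^2+\kappa^2\|\Pi_{m'}Z\|_n^2 .
\]
Young's inequality, the definition of $R_n$ and the condition $\rho\ge\kappa^5$
give
\begin{align*}
\|\w b-t\|_n^2&\le\kappa\|\w b-f\|_n^2+\frac\kappa{\kappa-1}\|t-f\|_n^2,\\
\kappa^2\|\Pi_{m'}Z\|_n^2&\le\kappa^2R_n+\pen(m)+\pen(\w m).
\end{align*}
When these bounds are inserted in \eqref{eq:basic}, the term $\pen(\w m)$
cancels and we obtain
\[
\Big(1-\frac1\kappa\Big)\|\w b-f\|_n^2
\le\Big(1+\frac1{\kappa(\kappa-1)}\Big)\big(\|t-f\|_n^2+2\pen(m)+\kappa^2R_n\big).
\]
The ratio of the right prefactor to the left one is $C_\kappa/4$. Applying
$\|x+y\|_n^2\le2\|x\|_n^2+2\|y\|_n^2$ twice to replace $f$ by $b_A$, we get the
pathwise bound
\[
\|\w b-b_A\|_n^2\le C_\kappa\big(\|t-b_A\|_n^2+\pen(m)\big)
+(C_\kappa+2)\|I\|_n^2+\tfrac12C_\kappa\kappa^2R_n .
\]

Take expectations. Stationarity gives
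$\E[\|t-b_A\|_n^2]=\|t-b_A\|_{\pi^X}^2$, and Proposition~\ref{prop:noise} gives
$\E[R_n]\le C/T$. Since $b$ is Lipschitz, Jensen's inequality, stationarity and
Proposition~\ref{prop:incr} give
\[
\E[\|I\|_n^2]\le\frac C\Delta\int_0^\Delta\E[(X_s-X_0)^2]\,ds\le C\Delta .
\]
Taking the infimum over $t$ and $m$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:omega}}\label{sec:omega}

Write $D=D_n$ and $L=\phi_1/\pi_0$, and let $\mathbb S$ be the unit sphere of
$(\cS_n,\|\cdot\|_{\pi^X})$. Every $t\in\mathbb S$ satisfies $t^2\le LD$, by
Assumption~\ref{ass:spaces}.2. Call a family of points $x_1,\dots,x_p$
\emph{good} if
\[
\delta:=\sup_{t\in\mathbb S}\Big|\frac1p\sum_{i=1}^pt^2(x_i)-1\Big|\le\eps .
\]
A concatenation of good families is good, by convexity. Since
$1-\eps=\kappa^{-1}$ and $1+\eps\le\kappa$, the event $\Omega_n$ holds whenever
$X_\Delta,\dots,X_{n\Delta}$ is good.

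\paragraph{Independent points.}
Let $\mathcal T$ be a maximal $1/4$-separated subset of $\mathbb S$. The open
balls of radius $1/8$ around its points are disjoint and lie in a ball of radius
$9/8$, so $|\mathcal T|\le9^D$. The number $\delta$ is the norm of the symmetric
bilinear form
\[
B(t,u)=\frac1p\sum_{i=1}^pt(x_i)u(x_i)-\int tu\,d\pi^X .
\]
Each $t\in\mathbb S$ is within $1/4$ of some $u\in\mathcal T$, and then
$|B(t,t)-B(u,u)|=|B(t-u,t+u)|\le\delta/2$. Thus
$\delta\le2\max_{u\in\mathcal T}|B(u,u)|$. If the $x_i$ are independent with law
$\pi^X$, then (A3) and a union bound give
\begin{equation}\label{eq:iid}
\P(x_1,\dots,x_p\text{ is not good})\le2\cdot9^D\exp\Big(-\frac{p\eps^2}{12LD}\Big).
\end{equation}

\paragraph{The observed points.}
Let $q=\lceil3\ln n/(\theta\Delta)\rceil$, so that $\beta(q\Delta)\le Kn^{-3}$.
Split $\{1,\dots,n\}$ into its residue classes modulo $q$. For $n$ large, we
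have $q\le n$ and each class has size $p\ge\lfloor n/q\rfloor\ge cT/\ln n$.

Let $\nu_j$ be the joint law of $V_{k\Delta}$ for the first $j$ indices $k$ of a
class. The Markov property and stationarity give
$\|\nu_{j+1}-\nu_j\otimes\pi\|_{TV}\le\beta(q\Delta)$. By induction,
$\|\nu_p-\pi^{\otimes p}\|_{TV}\le p\beta(q\Delta)$. Therefore \eqref{eq:iid}
holds for the points $X_{k\Delta}$ of this class, up to an additive error
$p\beta(q\Delta)$. Summing over the classes,
\[
\P(\Omega_n^c)\le\frac K{n^2}+2n\,9^D\exp\Big(-\frac{cT}{D\ln n}\Big).
\]
By Assumption~\ref{ass:spaces}.3, we have $T/(D\ln n)\ge c\sqrt T$, while
$\ln(2n^39^D)=o(\sqrt T)$. The last term is thus at most $n^{-2}$ for $n$ large.
\qed

\section{Appendix: theoretical results}

Let $H$ be a bounded predictable process and let $0\le s_0\le s_1<\infty$. Put
$J=\int_{s_0}^{s_1}H_s\,dW_s$ and $\langle J\rangle=\int_{s_0}^{s_1}H_s^2\,ds$.
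The first two inequalities below can be found in \citet[Chapter~IV]{RY}. The
third follows from Bernstein's inequality \citep[Chapter~2]{BLM}.

\begin{enumerate}
\item[(A1)] \emph{Exponential martingale.}
$\E[\exp(J-\langle J\rangle/2)]\le1$.
\item[(A2)] \emph{Burkholder--Davis--Gundy inequality.}
$\E[J^4]\le C\,\E[\langle J\rangle^2]$, with a numerical constant $C$.
\item[(A3)] \emph{Chernoff's bound.} If $Y_1,\dots,Y_p$ are independent, take
values in $[0,y]$ and have mean $1$, then for $0<x<1$,
\[
\P\Big(\Big|\frac1p\sum_{i=1}^pY_i-1\Big|>x\Big)\le2\exp\Big(-\frac{px^2}{3y}\Big).
\]
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS}
Abbasi-Yadkori, Y., P\'al, D. \& Szepesv\'ari, C. (2011).
Improved algorithms for linear stochastic bandits.
\emph{Advances in Neural Information Processing Systems} \textbf{24}.

\bibitem[Amorino et~al.(2022)]{ADGL}
Amorino, C., Dion-Blanc, C., Gloter, A. \& Lemler, S. (2022).
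On the nonparametric inference of coefficients of self-exciting jump-diffusion.
\emph{Electron. J. Stat.} \textbf{16}. arXiv:2011.12387.

\bibitem[Aubert et~al.(2024)]{ALR}
Aubert, J., Leh\'ericy, L. \& Reynaud-Bouret, P. (2024).
General oracle inequalities for a penalized log-likelihood criterion based on
non-stationary data. arXiv:2405.10582.

\bibitem[Baraud et~al.(2001a)]{BCVa}
Baraud, Y., Comte, F. \& Viennet, G. (2001a).
Adaptive estimation in autoregression or $\beta$-mixing regression via model
selection. \emph{Ann. Statist.} \textbf{29}, 839--875.

\bibitem[Baraud et~al.(2001b)]{BCVb}
Baraud, Y., Comte, F. \& Viennet, G. (2001b).
Model selection for (auto-)regression with dependent data.
\emph{ESAIM Probab. Stat.} \textbf{5}, 33--49.

\bibitem[Birg\'e \& Massart(2001)]{BM}
Birg\'e, L. \& Massart, P. (2001). Gaussian model selection.
\emph{J. Eur. Math. Soc.} \textbf{3}, 203--268.

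\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G. \& Massart, P. (2013).
\emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chen \& Christensen(2015)]{CC}
Chen, X. \& Christensen, T. (2015).
Optimal uniform convergence rates and asymptotic normality for series estimators
under weak dependence and weak conditions.
\emph{J. Econometrics} \textbf{188}, 447--465.

\bibitem[Comte \& Genon-Catalot(2021)]{CGC}
Comte, F. \& Genon-Catalot, V. (2021).
Drift estimation on non compact support for diffusion models.
\emph{Stochastic Process. Appl.} \textbf{134}, 174--207.

\bibitem[Comte et~al.(2007)]{CGCR}
Comte, F., Genon-Catalot, V. \& Rozenholc, Y. (2007).
Penalized nonparametric mean square estimation of the coefficients of diffusion
processes. \emph{Bernoulli} \textbf{13}, 514--543.

\bibitem[de~la Pe\~na et~al.(2004)]{PKL}
de la Pe\~na, V., Klass, M. \& Lai, T.~L. (2004).
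Self-normalized processes: exponential inequalities, moment bounds and iterated
logarithm laws. \emph{Ann. Probab.} \textbf{32}, 1902--1933.

\bibitem[Dion \& Lemler(2019)]{DL}
Dion, C. \& Lemler, S. (2019).
Nonparametric drift estimation for diffusions with jumps driven by a Hawkes
process. arXiv:1904.08232.

\bibitem[Dion et~al.(2020)]{DLL}
Dion, C., Lemler, S. \& L\"ocherbach, E. (2020).
Exponential ergodicity for diffusions with jumps driven by a Hawkes process.
\emph{Theory Probab. Math. Statist.} \textbf{102}, 97--115.
Numbering as in arXiv:1904.06051, version of January 2020.

\bibitem[Hsu et~al.(2012)]{HKZ}
Hsu, D., Kakade, S. \& Zhang, T. (2012).
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electron. Commun. Probab.} \textbf{17}. arXiv:1110.2842.

\bibitem[Revuz \& Yor(1999)]{RY}
Revuz, D. \& Yor, M. (1999).
\emph{Continuous Martingales and Brownian Motion}, 3rd edn. Springer.

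\bibitem[Schmisser(2014)]{Sch}
Schmisser, E. (2014).
Non-parametric adaptive estimation of the drift for a jump diffusion process.
\emph{Stochastic Process. Appl.} \textbf{124}, 883--914.

\bibitem[Simchowitz et~al.(2018)]{SMTJR}
Simchowitz, M., Mania, H., Tu, S., Jordan, M.~I. \& Recht, B. (2018).
Learning without mixing: towards a sharp analysis of linear system
identification. arXiv:1802.08334.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} \textbf{12}, 389--434.

\bibitem[Tu \& Recht(2017)]{TR}
Tu, S. \& Recht, B. (2017).
Least-squares temporal difference learning for the linear quadratic regulator.
arXiv:1712.08642.

\bibitem[Vershynin(2012)]{Ver}
Vershynin, R. (2012).
Introduction to the non-asymptotic analysis of random matrices. In
\emph{Compressed Sensing}, 210--268. Cambridge University Press.

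\bibitem[Yu(1994)]{Yu}
Yu, B. (1994).
Rates of convergence for empirical processes of stationary mixing sequences.
\emph{Ann. Probab.} \textbf{22}, 94--116.

\end{thebibliography}
\end{document}
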